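# Non-Associativity of Concept Products: A Polynomial Gap for Grammars with the Finite Context Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning algorithms of A. Clark [6] and H. Leiß [13] replace the monoid of syntactic concepts of a language $L$ by a finite lattice $B(L,F)$, whose product need not be associative. We ask how many bracketings of a sentence $w$ still yield a product that shows $w\in L$. If $L$ is regular, all of them do, for a suitable context set $F$. We prove that for every other language, every finite $F$ and every $\alpha<1/2$, the proportion is below $|w|^{-\alpha}$ for infinitely many sentences. This remains true if contexts may be used negatively. The gap is polynomial and no larger: for every $\alpha>3/2$, some non-regular language with the finite context property keeps a proportion $\Omega(|w|^{-\alpha})$.

## 1 Introduction

Distributional analysis describes a syntactic category by the contexts that accept its members. For a language $L\subseteq\Sigma^*$ and a context $c=(x,y)$, write $c\odot z:=xzy$. Given a finite set $F$ of contexts, a word set $A$ and $C\subseteq F$, put

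$$A^F:=\{c\in F\mid c\odot A\subseteq L\},\qquad C^\triangleleft:=\{z\in\Sigma^*\mid C\odot z\subseteq L\}.$$

The sets $C^\triangleleft$ are the concepts of $L$ relative to $F$. They form a finite lattice $B(L,F)$ with the product $A\circ B:=(AB)^{F\triangleleft}$. The algorithm of Leiß [13], which corrects that of Clark [6], converges to a grammar $G(L,F)$ that is read off the multiplication table of $B(L,F)$.

If all contexts are admitted, the product is associative. Leiß observes that associativity is lost on passing to a finite $F$. So when we multiply the concepts of the letters of a sentence $w$, the result may lie below $L$ for some bracketings and not for others. Let $p_F(w)$ be the proportion of bracketings for which it does.

Some loss is unavoidable: if $p_F(w)=1$ throughout $L$, we can multiply from left to right, and $L$ is regular. But *how much* associativity must a finite set of contexts give up in order to describe a non-regular language? We show:

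(i) If $p_F(w)\ge|w|^{-\alpha}$ for some $\alpha<1/2$ and almost all $w\in L$, then $L$ is regular (theorem 1). The bound $1/2$ depends on neither $L$ nor $F$. It also holds when categories are arbitrary Boolean combinations of context tests, as in Kanazawa and Yoshinaka [11].

(ii) For every $\alpha>3/2$ there is a non-regular $L$ with $p_F(w)=\Omega(|w|^{-\alpha})$, even with one context per nonterminal (theorem 2).

So the threshold is a power of $|w|$. We do not determine its exponent within $[1/2,3/2]$.

The gap is due to the definability of nonterminals by contexts. An arbitrary grammar for a non-regular language can admit a proportion $|w|^{-\alpha}$ with $\alpha>0$ as small as we like (example 2). Definability allows an induction on the length of constituents. If a deletion does not change the behaviour of short constituents in the contexts of $F$, it does not change that of longer ones, since nearly every bracketing of a long one contains a suitable short one.

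Finite groupoids recognize exactly the context-free languages, see Bédard e.a. [4]. Several algebraic conditions are known that force the recognized languages to be regular [2, 3]. Our condition is numerical and concerns only the sentences of $L$. Csákány and Waldhauser [7] measure non-associativity by the number of different term functions, and Church and Patil [5] discuss constructions that admit every bracketing. We know of no published bound on $p_F$.

## 2 Bracketings and their values

Throughout, $F$ is finite and contains $(\epsilon,\epsilon)$, and $z^F:=\{z\}^F$. A *bracketing* of $w\in\Sigma^+$ is an ordered binary tree whose leaves are the letters of $w$. Its *constituents* are the occurrences of factors spanned by its nodes.

### 2.1 Products in $B(L,F)$ and in its Boolean closure

Let $\widehat B(L,F)$ be the Boolean algebra of subsets of $\Sigma^*$ generated by $B(L,F)$. It consists of the sets that contain, along with $z$, every $z'$ with $z'^F=z^F$.

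Let $\mathcal M$ be either of the two families. For $A\subseteq\Sigma^*$, let $[A]$ be the least member of $\mathcal M$ containing $A$, and put $A\circ B:=[AB]$. For $B(L,F)$ this is the product above.

The *value* of a leaf $a$ is $[\{a\}]$. The value of an inner node is the product of the values of its children. A bracketing *succeeds* if the value of its root is a subset of $L$. We write $p_F(w)$ and $\widehat p_F(w)$ for the proportion of bracketings of $w$ that succeed in $B(L,F)$ and in $\widehat B(L,F)$, respectively. Values in the larger family are smaller sets, so $p_F\le\widehat p_F$.

**Proposition 1.** *Every constituent belongs to its value. If $z$ is a constituent with value $A$ in a successful bracketing of $xzy$, then $xAy\subseteq L$. In particular, $xz'y\in L$ whenever $z'^F=z^F$.*

*Proof.* The first claim follows from $AB\subseteq A\circ B$ by induction. For the same reason, after $z$ is replaced by a member of $A$, the word below each ancestor of $z$ still belongs to that ancestor's value. ∎

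As in [13], a CNF-grammar has rules $A\to BC$ and $A\to a$ with $a\in\Sigma\cup\{\epsilon\}$. The *shape* of a derivation tree for $w\ne\epsilon$ is the bracketing obtained by erasing the labels and the subtrees with empty yield, and contracting unary nodes.

**Proposition 2.** *Suppose each nonterminal $A$ of a CNF-grammar is assigned a set $M_A\in\mathcal M$ such that $M_S\subseteq L$ for the start symbol $S$, $a\in M_A$ for each rule $A\to a$, and $M_BM_C\subseteq M_A$ for each rule $A\to BC$. Then the shape of every derivation tree from $S$ succeeds in $\mathcal M$.*

*Proof.* By induction, the shape of a derivation tree from $A$ has a value contained in $M_A$. If the tree starts with $A\to BC$ and $C$, say, derives $\epsilon$, we use that $\epsilon\in M_C$ and hence $M_B\subseteq M_A$. ∎

With $\mathcal M=B(L,F)$, this applies to $G(L,F)$ and to every CNF-grammar for $L$ that has the finite context property (FCP) with respect to $F$, in the strong, weak or very weak sense of [10]. With $\mathcal M=\widehat B(L,F)$, it applies to the CNF-grammars of the classes in [11]. Thus an upper bound on $\widehat p_F$ bounds the number of shapes in all these grammars.

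**Proposition 3.** *If $L$ is regular, there is $F$ with $p_F(w)=1$ for all $w\in L\setminus\{\epsilon\}$.*

*Proof.* There are only finitely many sets $\{c\}^\triangleleft$. Let $F$ contain a context for each. Then $[A]$ is the closure of $A$ with respect to all contexts, and $[[A][B]]=[AB]$ by proposition 2 of [13]. So every bracketing of $w\in L$ has the value $[\{w\}]\subseteq L$. ∎

From now on, values are taken in $\widehat B(L,F)$ unless we speak of $p_F$. The *comb* on $a_1\cdots a_n$ is the bracketing $(\cdots((a_1a_2)a_3)\cdots)a_n$. Its value is computed by a deterministic finite automaton, whose states are the members of $\widehat B(L,F)$ and a separate initial state.

Let $h:\Sigma^*\to H$ be the homomorphism onto the finite transition monoid of this automaton. The *image* of a word $z$ is the image of the map $h(z)$, and its *rank* is the size of the image. The rank of a word is at most that of any of its factors.

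**Proposition 4.** *If $z$ is a constituent that carries the comb in a successful bracketing of $xzy$, and $h(z')=h(z)$, then $xz'y\in L$.*

*Proof.* The word $z'$ is non-empty and its comb has the same value as that of $z$. Apply proposition 1. ∎

### 2.2 Random bracketings

Let $\tau_n$ be the number of bracketings of $n$ letters, i.e. the $(n-1)$-st Catalan number. We use the standard facts

$$\tau_{n+1}\le4\tau_n,\qquad \tau_n\ge\frac{4^{n-1}}{2n^2},\qquad \tau_n=\Theta(4^nn^{-3/2}),\qquad \sum_{n\ge1}\tau_n4^{-n}=\frac12,$$

and $\tau_n=\int_0^4x^{n-1}\,d\nu(x)$, where $\nu$ is the probability measure with density $\frac1{2\pi}\sqrt{(4-x)/x}$.

Probabilities refer to the uniform distribution on the bracketings of a word of length $n$. Fix a factor of length $m$ and a bracketing of it. Contracting the factor to a leaf shows that it is a constituent with this bracketing with probability

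$$\tau_{n-m+1}/\tau_n\ \ge\ 4^{1-m}.\tag{1}$$

**Lemma 1.** *Fix $m\ge1$ disjoint factors of length $k\ge2$ in a word of length $n$. The probability that none of them is a constituent carrying the comb is at most $2n^2(1-4^{1-k})^m$.*

*Proof.* Put $d=k-1$. By inclusion and exclusion, the number of these bracketings is

$$\sum_{j=0}^m(-1)^j\binom mj\tau_{n-jd}=\int_0^4x^{n-1-md}(x^d-1)^m\,d\nu(x)\le4^{n-1}(1-4^{-d})^m,$$

since $|x^d-1|\le4^d-1$ on $[0,4]$. Divide by $\tau_n$. ∎

Now fix one letter of a word, the *centre*. A factor containing the centre is described by the pair $(i,j)$, where $i$ and $j$ count its letters to the left and to the right of the centre. The pair has *length* $n=i+j+1$, and it is *$K$-balanced* if $i,j\ge n/K$.

A *$g$-dense marking* consists of two subsets of $\mathbb N$, each of which meets every interval of $g$ consecutive numbers. The pair $(i,j)$ is *marked* if $i$ is in the first set and $j$ in the second.

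**Lemma 2.** *For $0<\gamma<1/2$ and $g\ge1$ there is $K\ge6$, and for each $r$ there is then $C_r$, such that the following holds for every $g$-dense marking and every $N>0$. If a word has at least $N$ letters on each side of its centre, then with probability at least $1-C_rN^{-\gamma}$ some constituent containing the centre is marked, is $K$-balanced, and has length in $[r,N]$.*

The proof is in Appendix 1. This lemma is the source of the exponent $1/2$.

## 3 Languages with many successful bracketings

In sections 3.1 and 3.2 we assume that for some $0<\alpha<1/2$ and some $n_0\ge1$,

$$\widehat p_F(w)\ge|w|^{-\alpha}\quad\text{for all }w\in L\text{ with }|w|\ge n_0.\tag{2}$$

For such $w$, any property of bracketings that fails with probability less than $|w|^{-\alpha}$ holds for some successful bracketing. Let $f$ be the largest value of $|xy|$ for $(x,y)\in F$.

We also fix a *uniformly recurrent* word $\omega\in\Sigma^{\mathbb Z}$, i.e. one in which each factor occurs with bounded gaps, and write $\omega[a,b]:=\omega_a\cdots\omega_b$. A factor of least rank occurs in every sufficiently long factor. So there is $k\ge2$ such that

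$$\text{all factors of }\omega\text{ of length at least }k\text{ have the same rank.}\tag{3}$$

### 3.1 Words with a common border

Say that $z$ *borders* $u$ if $z$ is both a prefix and a suffix of $u$. The two occurrences may overlap or coincide. This relation is transitive.

**Lemma 3.** *There is $r_0\ge\max(k,n_0)$ such that $z^F\subseteq u^F$ whenever $z$ is a factor of $\omega$ with $|z|\ge r_0$, $z$ borders $u\in\Sigma^*$, and $h(u)=h(z)$.*

*Proof.* Write $u=yz$. We first show that for every factorization $z=z_1vz_2$ with $|v|=k$,

$$u=z_1v'z_2\quad\text{for some }v'\text{ with }h(v')=h(v).\tag{4}$$

Both $z_1v$ and $yz_1v$ are prefixes of $u$, so $yz_1v=z_1vy'$ for some $y'$. Let $J$ be the image of $v$. By (3), $J$ is also the image of $z_1v$, and $h(z_2)$ is injective on $J$.

Since $z_1vy'$ ends in $v$, the map $h(y')$ sends $J$ into $J$. Now $h(z_1vy'z_2)=h(z_1vz_2)$ shows that $h(y')$ is the identity on $J$. So (4) holds with $v'=vy'$.

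Choose $r_0\ge\max(k,n_0)$ such that

$$2(n+f)^2(1-4^{1-k})^{\lfloor n/k\rfloor}<(n+f)^{-\alpha}\quad\text{for all }n\ge r_0.$$

Let $c\in z^F$, and fix $\lfloor|z|/k\rfloor$ disjoint factors of $z$ of length $k$. By lemma 1 and (2), one of them is a constituent carrying the comb in a successful bracketing of $c\odot z$. By (4) and proposition 4, $c\odot u\in L$. ∎

**Lemma 4.** *There is a factor $P$ of $\omega$ with $|P|\ge r_0$ and the following property. If $P$ borders $u$ and $u'$, $h(u)=h(u')$, and $u$ is a factor of $\omega$, then $u^F\subseteq u'^F$.*

*Proof.* Start with any factor $P$ of length $r_0$, and go once through the pairs $(c,e)\in F\times H$. If the current $P$ borders some factor $z$ of $\omega$ with $c\in z^F$ and $h(z)=e$, replace $P$ by such a $z$. Each intermediate word borders the final $P$.

Let $u,u'$ be as stated and $c\in u^F$. When $(c,h(u))$ was treated, $u$ was a candidate, so some $z$ was chosen. This $z$ borders $u'$ and satisfies $h(z)=h(u')$. By lemma 3, $c\in z^F\subseteq u'^F$. ∎

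Notice that $u'$ need not be a factor of $\omega$.

### 3.2 Shortening a word in balanced contexts

**Definition 1.** A word $u$ is *reducible* if there is a shorter word $u'$ such that

$$xuy\in L\iff xu'y\in L\qquad\text{whenever }|x|,|y|\ge|xuy|/6.$$

We obtain $u'$ by deleting the part of $\omega$ between two positions with the same neighbourhood. Lemma 4 compares the two versions near the deletion, and lemma 2 carries the comparison outwards. The two inclusions between context sets must be proved together, because replacing a constituent requires equality.

**Lemma 5.** *The word $\omega$ has a reducible factor.*

*Proof.* We first choose the parameters. Fix $\gamma$ with $\alpha<\gamma<1/2$. Take $P$ from lemma 4, and $g$ such that every factor of $\omega$ of length $g$ contains $P$. Take $K$ from lemma 2 and put $r:=2K|P|$. Choose $R\ge r$ such that

$$C_r\,(n/2K)^{-\gamma}<(n+f)^{-\alpha}\quad\text{for all }n>R.\tag{5}$$

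Two positions $p$ and $p+\ell$, with $p\ge k$ and $\ell\ge1$, agree on the finite data

$$\bigl(\omega[p-R,p+R],\ h(\omega[0,p])\bigr).$$

Then $h(\omega[p+1,p+\ell])$ fixes every state in the image of $\omega[0,p]$. By (3), this is also the image of $\omega[p-k+1,p]$. Shifting $p$ to $0$, we have

$$\omega[-R,R]=\omega[\ell-R,\ell+R],\qquad h(\omega[-k+1,0])=h(\omega[-k+1,\ell]).\tag{6}$$

Put $r':=r+2K\ell$, and choose $R'\ge R$ such that

$$C_{r'}\,(n/2K)^{-\gamma}<(n+\ell+f)^{-\alpha}\quad\text{for all }n>R'.\tag{7}$$

We show that $u:=\omega[-R',\ell+R']$ is reducible, with $u':=\omega[-R',0]\,\omega[\ell+1,\ell+R']$.

Fix $x,y$ as in definition 1. Let $U_i$ be the suffix of length $i$ of $x\,\omega[-R',-1]$, and $V_j$ the prefix of length $j$ of $\omega[\ell+1,\ell+R']\,y$. Where these exist, define a short and a long word by

$$\sigma(i,j):=U_i\,\omega_0\,V_j,\qquad\lambda(i,j):=U_i\,\omega[0,\ell]\,V_j.$$

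Mark $i$ if $i>R'$ or an occurrence of $P$ begins at position $-i$ of $\omega$. Mark $j$ if $j>R'$ or an occurrence of $P$ ends at position $\ell+j$ of $\omega$. This marking is $g$-dense.

**Claim.** If $(i,j)$ is marked, $2K$-balanced and of length $n\ge r$, then $\sigma(i,j)^F=\lambda(i,j)^F$.

*Proof of the claim.* We use induction on $n$ and write $\sigma,\lambda$ for the two words. Note that $i,j\ge r/2K=|P|\ge k$. So $h(\sigma)=h(\lambda)$ by (6). Moreover, if $n\le R'$, then $P$ borders both words.

*(a) $\sigma^F\subseteq\lambda^F$.* If $n\le R$, then $\sigma=\omega[-i,j]$ by (6), and lemma 4 applies.

Let $n>R$ and $c\in\sigma^F$. Apply lemma 2 to $c\odot\sigma$, with centre $\omega_0$ and $N:=n/2K\le\min(i,j)$. By (2) and (5), some successful bracketing has a constituent $\sigma(i',j')$ where $(i',j')$ is marked, $K$-balanced and of length in $[r,N]$.

By induction, $\sigma(i',j')^F=\lambda(i',j')^F$. Proposition 1 lets us replace this constituent by $\lambda(i',j')$, which gives $c\odot\lambda\in L$.

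*(b) $\lambda^F\subseteq\sigma^F$.* If $n\le R'$, then $\lambda=\omega[-i,\ell+j]$, and lemma 4 applies.

Let $n>R'$ and $c\in\lambda^F$. Apply lemma 2 to $c\odot\lambda$, with centre $\omega_0$, the same $N$, and $r'$ in place of $r$. On the right we now mark the numbers below $\ell$ and the numbers $j'+\ell$ with $j'$ marked. This marking is again $g$-dense.

By (2) and (7), some successful bracketing has a marked $K$-balanced constituent $(i',j'')$ of length $m\in[r',N]$. Then $j''\ge m/K\ge2\ell$, so $j':=j''-\ell$ satisfies $j'\ge m/2K$. The constituent is $\lambda(i',j')$, where $(i',j')$ is marked in the original sense, is $2K$-balanced, and has length $m-\ell\in[r,n)$.

By induction and proposition 1, we may replace it by $\sigma(i',j')$. This gives $c\odot\sigma\in L$ and proves the claim.

The pair $(R'+|x|,R'+|y|)$ is marked, $6$-balanced and of length at least $r$. Its two words are $xu'y$ and $xuy$. Since $(\epsilon,\epsilon)\in F$, the claim shows that both or neither belong to $L$. ∎

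### 3.3 The gap theorem

Reducibility gives no information about contexts with one side much longer than the other. We avoid these by always shortening the longer of two factors. The idea of deriving regularity from cancellations that preserve both membership and non-membership goes back to Ehrenfeucht e.a. [9].

**Theorem 1.** *For any $L\subseteq\Sigma^*$, the following conditions are equivalent:*

*(i) $L$ is regular.*

*(ii) There is a finite $F$ such that $p_F(w)=1$ for all $w\in L\setminus\{\epsilon\}$.*

*(iii) There are a finite $F$ and $\alpha<1/2$ such that $p_F(w)\ge|w|^{-\alpha}$ for all but finitely many $w\in L$.*

*(iv) Condition (iii) holds with $\widehat p_F$ in place of $p_F$.*

*Proof.* Proposition 3 gives (i)⇒(ii), and (ii)⇒(iii)⇒(iv) is clear. Assume (iv), so that (2) holds.

**Claim 1.** There is $N_0$ such that every word of length $N_0$ has a reducible factor.

Otherwise, the words without a reducible factor form an infinite language that is closed under taking factors. Every such language contains all factors of some uniformly recurrent word, by compactness and the existence of minimal subshifts (see [8]). This contradicts lemma 5.

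**Claim 2.** For each $x$ with $|x|\ge n_1:=3N_0+3$ there is a shorter word $x'$ such that for all $y$ with $|y|\le|x|$,

$$xy\in L\iff x'y\in L,\qquad yx\in L\iff yx'\in L.$$

By claim 1, we can write $x=x_1ux_2$ with $u$ reducible and $|x_1|,|x_2|\ge|x|/3$. Since $|x|/3\ge|xy|/6$, the word $x':=x_1u'x_2$ is as required.

Fix one such $x'$ for each $x$. Let $\bar x$ be the word obtained by iterating $x\mapsto x'$ until the length is below $n_1$. Then

$$xy\in L\iff\bar x\bar y\in L\qquad\text{for all }x,y\in\Sigma^*.$$

This follows by induction on $|xy|$. If both words are shorter than $n_1$, there is nothing to show. Otherwise apply claim 2 to a longest one, which leaves $\bar x$ and $\bar y$ unchanged.

Hence $\{y\mid xy\in L\}$ depends only on $\bar x$. There are finitely many words $\bar x$, so $L$ is regular by the Myhill/Nerode theorem. ∎

In particular, when the algorithm of [13] converges on a non-regular language, its limit grammar admits less than a proportion $|w|^{-\alpha}$ of the bracketings of infinitely many sentences, for every $\alpha<1/2$.

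The theorem also has a consequence for grammars without the FCP. For a nonterminal $A$ of a CNF-grammar $G$, let $p_A(w)$ be the proportion of bracketings of $w$ that are shapes of derivation trees from $A$.

**Proposition 5.** *Let $G$ be a CNF-grammar without $\epsilon$-rules. With new letters $m_A,\bar m_A$ for each nonterminal $A$, put*

$$L_G:=\bigcup_A\bigl(m_A\,L(G,A)\ \cup\ \{\bar m_Am_A\}\bigr).$$

*Then $L_G$ has a CNF-grammar in which each nonterminal generates exactly the fillers of a single context. For the set $F$ of these contexts, $p_F(\bar m_Am_A)=1$, and $p_F(m_Aw)\ge p_A(w)/4$ for all $w\in L(G,A)$.*

*Proof.* Add a new start symbol $S'$ and the rules

$$S'\to N_AA\mid\bar N_AN_A,\qquad N_A\to m_A,\qquad\bar N_A\to\bar m_A.$$

The languages of $S'$, $A$, $N_A$ and $\bar N_A$ are the filler sets of $(\epsilon,\epsilon)$, $(m_A,\epsilon)$, $(\bar m_A,\epsilon)$ and $(\epsilon,m_A)$. The bounds follow from proposition 2 and $\tau_{n+1}\le4\tau_n$. ∎

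**Corollary 1.** *Let $G$ be a CNF-grammar without $\epsilon$-rules, and $\alpha<1/2$. If $L(G)$ is not regular, some nonterminal $A$ has $p_A(w)<|w|^{-\alpha}$ for infinitely many $w\in L(G,A)$.*

*Proof.* Otherwise $L_G$ satisfies (iii) of theorem 1, with any exponent strictly between $\alpha$ and $1/2$. Then $L_G$ is regular, and so is its quotient $L(G)$. ∎

## 4 A non-regular language with a polynomial loss

By proposition 5, we need a grammar for a non-regular language in which *every* nonterminal admits a polynomial proportion of bracketings. The obstacle is a nonterminal that matches two long strings letter by letter, since it admits only an exponentially small proportion.

We use lists of consecutive numerals, a device familiar from space complexity [14], and distribute them over the two sides of a centre marker. A long match can then occur only in an exponentially long word, or in a word that has a much shorter witness of an error.

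### 4.1 Counting on both sides of a marker

Fix $b\ge2$ and put $\delta:=b-1$, $\Delta:=\{0,\dots,\delta\}$, $\Gamma:=\Delta\cup\{\#\}$ and $Y:=\Delta^*\cup\Delta^*\#$. Define the increment $\varphi:Y\to Y$, with the least significant digit first, by

$$\varphi(\delta^i)=0^i,\qquad\varphi(\delta^i\#)=0^{i+1}\#,\qquad\varphi(\delta^idy)=0^i(d+1)y\quad\text{for digits }d<\delta.$$

It preserves the prefix order, and $|y|\le|\varphi(y)|\le|y|+1$.

Put $x_0:=\epsilon$ and $x_{t+1}\#:=\varphi(x_t\#)$. The $x_t$ enumerate $\Delta^*$ by increasing length and without repetition, so $|x_t|\le\log_bt+1$ for $t\ge1$. Let

$$\Omega_0:=\#x_0\#x_2\#x_4\#\cdots,\qquad\Omega_1:=\#x_1\#x_3\#x_5\#\cdots.$$

For $u,v\in\Gamma^*$, the *centred word* $\langle u,v\rangle$ consists of the reversal of $u$, a new letter $\diamond$, and $v$. We call $u$ and $v$ its *sides*. Two words are *incomparable* if neither is a prefix of the other.

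Let $E$ consist of the pairs

$$\bigl(\#x\#y,\ \#\varphi(x\#)y'\bigr),\tag{8}$$

where $x\in\Delta^*$, $y,y'\in Y$, $|y|\le|y'|\le|\varphi(y)|$ and $y'$ is not a prefix of $\varphi(y)$, together with the pairs obtained by exchanging the two components.

A *conflict* in $\langle u,v\rangle$ is a pair $(\xi,\eta)\in E$ where $\xi$ is a factor of $u$ and $\eta$ is a factor of $v$. Its *size* is $|\xi\eta|$. The word has a *bad start* if $u$ is incomparable with $\#x_0\#x_2\#$ or $v$ is incomparable with $\#x_1\#$. Let $I$ be the set of centred words with a conflict or a bad start. Clearly $\Gamma^*I\,\Gamma^*=I$.

**Lemma 6.**

*(i) Let $t\ge3$. Suppose one side of a centred word has the factor $\#x_{t-3}\#x_{t-1}\#$, and the other has a factor $\#x_{t-2}\#z$ with $z$ incomparable with $x_t\#$. Then there is a conflict of size at most $4|x_t|+6$.*

*(ii) If $u$ is a prefix of $\Omega_0$ and $v$ is a prefix of $\Omega_1$, then $\langle u,v\rangle\notin I$.*

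*(iii) $I$ is not regular.*

*Proof.* (i) Let $y'$ be the shortest prefix of $z$ that is not a prefix of $x_t\#$. Then $y'\in Y$ and $|y'|\le|x_t\#|$. Let $y$ be the prefix of $x_{t-1}\#$ of length $\min(|y'|,|x_{t-1}\#|)$. Then $|y|\le|y'|\le|\varphi(y)|$, and $\varphi(y)$ is a prefix of $x_t\#$. So (8) with $x=x_{t-3}$ gives the conflict.

(ii) There is no bad start. In a conflict (8) we would have $x=x_i$ for some $i$. As each numeral occurs only once, $y$ would be a prefix of $x_{i+2}\#$ and $y'$ a prefix of $x_{i+3}\#$. But $\varphi(y)$ is then a prefix of $x_{i+3}\#$ of length at least $|y'|$. So $y'$ is a prefix of $\varphi(y)$, a contradiction.

(iii) By (ii), the word $\langle\#x_0\#x_2\cdots\#x_{2t}\#,\ \#x_1\#x_3\cdots\#x_{2t+1}\#\rangle$ is not in $I$. For large $t$, a deterministic automaton for $I$ repeats a state inside $x_{2t+1}$. Pumping up makes this numeral too long, which creates a conflict by (i). ∎

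The relation $E$ is accepted by a finite two-tape automaton, which computes $\varphi$ on one component while comparing it with the other. Fix such an automaton $\mathcal A$. We may assume that it has one initial state $q_0$, that each transition reads one letter from one tape, and that a final state is reachable from every state.

Call $(\xi,\eta)$ *readable* if it labels a path from $q_0$. Then $\xi$ and $\eta$ are prefixes of words in $\#\Delta^*\#\Delta^*\#$. Their lengths differ by $O(1)$, since the path can be completed in boundedly many steps and the lengths in (8) differ by at most $2$. Here and below, constants may depend on $b$.

**Lemma 7.** *For each centred word $\langle u,v\rangle$ of length $n$, at least one of the following holds:*

*(a) It has a bad start, or a conflict of size at most $4\log_bn+O(1)$.*

*(b) Every readable pair $(\xi,\eta)$ of factors of $u$ and $v$ has $|\xi\eta|\le4\log_bn+O(1)$.*

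*Proof.* Suppose $u$ is a prefix of $\Omega_0$ or $v$ is a prefix of $\Omega_1$. That side meets only numerals $x_t$ with $t\le2n+1$, so its runs of digits have length at most $\log_bn+O(1)$. One component of a readable pair, and hence also the other, has length at most $2\log_bn+O(1)$. This is (b).

Otherwise each side deviates from its $\Omega_i$. Assume there is no bad start. Then the first deviation on each side lies within some $x_t\#$ with $t\ge3$, where $t$ is even for $u$ and odd for $v$. Take the smaller of the two indices $t$; it is at most $2n+1$. The other side is correct up to and including $x_{t-1}\#$, so lemma 6(i) gives (a). ∎

### 4.2 The grammar

**Theorem 2.** *For every $\alpha>3/2$ there are a non-regular language $L$, a finite $F$ and $\kappa>0$ such that $p_F(w)\ge\kappa|w|^{-\alpha}$ for all $w\in L$. Moreover, $L$ has a CNF-grammar in which each nonterminal generates exactly the fillers of a single context.*

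*Proof.* Choose $b$ with $3/2+4\log_b4\le\alpha$. Take the following rules, where $a\in\Gamma$ and $q,q'$ are states of $\mathcal A$:

$$\begin{array}{ll}
T\to a\mid TT,\qquad A_a\to a, & Z\to\diamond\mid TZ\mid ZT,\\
X_{q_0}\to Z,\qquad X_q\to S, & S\to TS\mid ST,\\
X_{q'}\to A_aX_q & \text{if a transition from }q\text{ to }q'\text{ reads }a\text{ on tape 1},\\
X_{q'}\to X_qA_a & \text{if a transition from }q\text{ to }q'\text{ reads }a\text{ on tape 2},\\
S\to X_q & \text{if }q\text{ is final},\\
S\to w & \text{if }w\text{ has a bad start and }|w|\le5.
\end{array}$$

Binarize the last group of rules, using new nonterminals that generate one word each, and remove chain rules in the usual way. The removal preserves languages and shapes. Call the result $G$.

The nonterminal $T$ generates $\Gamma^+$ and $Z$ generates all centred words, both with all bracketings. Further,

$$L(G,S)=I,\qquad L(G,X_q)=I\cup\{\langle u\xi,v\eta\rangle\mid u,v\in\Gamma^*,\ (\xi,\eta)\text{ labels a path from }q_0\text{ to }q\}.$$

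The inclusions $\subseteq$ hold because the sets on the right are closed under the rules. We prove the converse inclusions together with the required bounds. Let $|w|=n$.

*Case 1: $w$ has a bad start.* Then so has some centred factor of length at most $5$. Fix the shape of a derivation of this factor from $S$. By $S\to TS\mid ST$, every bracketing of $w$ containing it is the shape of a derivation from $S$. So $p_S(w)\ge4^{-4}$ by (1).

*Case 2: $w\in I$ has no bad start.* Under either alternative of lemma 7, $w$ has a conflict $(\xi,\eta)$ of size $m\le4\log_bn+O(1)$. Write $w=\langle u_1\xi u_2,v_1\eta v_2\rangle$ and $z:=\langle u_1,v_1\rangle$.

Take any bracketing of $z$, and attach the letters of $\xi$ and $\eta$ one by one, in the order of a fixed accepting path. Every bracketing of $w$ that contains the result is the shape of a derivation from $S$. By (1),

$$p_S(w)\ \ge\ \tau_{|z|}\,4^{1-|z|-m}\ =\ \Omega\bigl(n^{-3/2-4\log_b4}\bigr).$$

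In both cases the rules $X_q\to S$ give $p_{X_q}(w)\ge p_S(w)$.

*Case 3: $w=\langle u\xi,v\eta\rangle\notin I$, where $(\xi,\eta)$ labels a path from $q_0$ to $q$.* Alternative (a) of lemma 7 fails, so $|\xi\eta|\le4\log_bn+O(1)$. The count of case 2 now applies to $p_{X_q}(w)$.

Thus $p_A(w)=\Omega(|w|^{-\alpha})$ for every nonterminal $A$ and all $w\in L(G,A)$. Take $L:=L_G$ and $F$ from proposition 5. Since $I$ is a quotient of $L$, lemma 6(iii) shows that $L$ is not regular. ∎

## 5 Conclusion

Multiplying concepts relative to finitely many contexts cannot be nearly independent of the bracketing on the sentences of a non-regular language. Either some $F$ makes every bracketing of every sentence succeed, or for every $F$ the proportion falls to $|w|^{-1/2+o(1)}$ or below infinitely often. Negative contexts do not change this, and a polynomial proportion can be kept with positive contexts alone.

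Let $\alpha^*$ be the infimum of the exponents that non-regular languages attain. We have shown $1/2\le\alpha^*\le3/2$ and leave its value open. The two bounds are the exponents of two probabilities in a random bracketing: that some long constituent ends at a given position, and that a given long factor in the interior is a constituent.

We also leave open whether a gap exists for the grammars of [12], whose nonterminals are extended regular expressions over context tests. Such a nonterminal may separate words that behave alike in all contexts of $F$, so the replacement in lemma 5 is no longer available.

## Appendix 1

We prove lemma 2 by comparing the constituents above the centre with a random walk. The walk describes the ancestors of a leaf in the local limit of large random binary trees, cf. Aldous [1]. We need only an elementary inequality between the two.

*Proof of lemma 2.* Put $\mu(a):=\tau_a4^{-a}=\Theta(a^{-3/2})$. Consider the walk on $\mathbb N^2$ that starts at $(0,0)$ and takes independent steps $(a,0)$ or $(0,a)$, each with probability $\mu(a)$, for $a\ge1$. Call a pair a *target* if it is marked, $K$-balanced and of length in $[r,N]$.

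*Comparison with the walk.* The constituents containing the centre form a chain of pairs starting at $(0,0)$. Take a path with step sizes $a_1,\dots,a_s$ that ends in a pair of length at most $N$. It fits into the word and corresponds to $\tau_{a_1}\cdots\tau_{a_s}$ bracketings of its last factor. By (1), the chain begins with this path with probability at least $\mu(a_1)\cdots\mu(a_s)$.

Summing over the paths that end at their first target shows that the chain meets a target with at least the probability that the walk does. So it suffices to consider the walk.

*Growth of the length.* Let $X$ be the size of a step. As $\gamma<1/2$, we have $\mathbf EX^\gamma<\infty$ and

$$\mathbf E(n+X)^\gamma-n^\gamma\le\sum_{a\le n}2\mu(a)\,a\,n^{\gamma-1}+\sum_{a>n}2\mu(a)\,a^\gamma\le c_1n^{\gamma-1/2},\tag{9}$$

where $c_1$ depends only on $\gamma$.

*Corrections.* Let $K\ge6$, and let $(i,j)$ have length $n\ge gK$. Assume $i\le j$; otherwise exchange the two directions. A *correction* consists of two steps:

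- a step $(a,0)$ with $2n/K\le a\le4n/K$ and $i+a$ marked;
- the shortest step $(0,a')$ with $j+a'$ marked, so that $1\le a'\le g$.

The resulting pair is marked and has length at most $n+5n/K\le2n$. Both its coordinates are at least $2n/K$, because $j\ge(n-1)/2$. So it is $K$-balanced.

There are at least $n/(gK)$ choices for $a$. Hence a correction has probability at least $c_2(K/n)^{1/2}$, where $c_2>0$ depends only on $g$. Fix $K\ge6$ with $c_2\sqrt K\ge2c_1$.

*A supermartingale.* We may increase $r$, so let $r\ge gK$ be an integer. Let $n_t$ be the length after $r+2t$ steps. Then $n_t\ge r+2t$. Group the steps after the first $r$ into consecutive pairs. Put $W_t:=n_t^\gamma$ if none of the first $t$ pairs is a correction, and $W_t:=0$ otherwise. If $W_t=n^\gamma$, two applications of (9) give

$$\mathbf E[W_{t+1}\mid\text{past}]\le n^\gamma+2c_1n^{\gamma-1/2}-c_2\sqrt K\,n^{\gamma-1/2}\le W_t.$$

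So $W$ is a non-negative supermartingale with $\mathbf EW_0\le1+r\,\mathbf EX^\gamma$. By the maximal inequality,

$$\Pr\bigl[\sup_tW_t>(N/2)^\gamma\bigr]\le C_rN^{-\gamma},\qquad C_r:=2^\gamma(1+r\,\mathbf EX^\gamma).$$

Outside this event a correction occurs, since $n_t\to\infty$, and the first one starts from a pair of length at most $N/2$. It therefore ends in a target. ∎

## Appendix 2

*Example 1.* Let $L$ be the Dyck language over $\{a,b\}$, the worked example of [13]. Here the loss is exponential for every $F$. Choose $2\le k<k'$ with $h(a^k)=h(a^{k'})$. By proposition 4, no successful bracketing of $a^nb^n$ has a constituent $a^k$ carrying the comb. So lemma 1 gives

$$\widehat p_F(a^nb^n)\le8n^2(1-4^{1-k})^{\lfloor n/k\rfloor}.$$

*Example 2.* Theorem 1 fails for arbitrary CNF-grammars, so corollary 1 cannot be stated for the start symbol alone. With the numerals of section 4.1, let $L$ be the set of words over $\Gamma$ that are not prefixes of $\#x_0\#x_1\#x_2\cdots$. This infinite word is not ultimately periodic, so $L$ is not regular.

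Let $D$ be the set of words $\#x\#y$ with $x\in\Delta^*$, $y\in\Delta^*\Gamma$ and $|y|\le|\varphi(x\#)|$, where the last letter of $y$ differs from the $|y|$-th letter of $\varphi(x\#)$. One counter suffices to check this, so $D$ is context-free.

A word is in $L$ exactly if it is incomparable with $\#\#$ or has a factor in $D$. Take the rules

$$S\to J\mid B,\qquad J\to TJ\mid JT\mid S_D,\qquad B\to BT\mid w,$$

where $T$ is as before, $S_D$ starts a CNF-grammar for $D$, and $w$ ranges over the words of length at most $2$ that are incomparable with $\#\#$. Convert these rules to CNF as before.

In a sentence of length $n$, the first deviation gives either such a prefix $w$ or a factor in $D$ of length at most $2\log_bn+O(1)$. By (1), the grammar admits a proportion $\Omega(n^{-2\log_b4})$ of the bracketings. The exponent tends to $0$ as $b$ grows.
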